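# Reputation-Based Exact Vector Consensus against Any Number of Byzantine Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Liu, and Shi proved that their reputation-based algorithm A-RepC brings honest agents into a bounded neighborhood of consensus. Their theorem assumes local honest majorities, a connected honest subgraph, bounded Byzantine messages, and a small-gain condition. We obtain exact asymptotic consensus from connectivity alone, using a new algorithm in which agents still exchange only their states. Disagreement is $O(1/t)$ under every attack, and no honest neighbor is ever rejected. Every attacker whose messages fail to approach the honest states is rejected in finite time. Once all attackers are rejected, the states converge linearly to the honest initial average. An attacker that avoids rejection can shrink the outcome toward a default point, and any further bias is bounded explicitly. We prove that the rate $1/t$ is optimal, that a default is unavoidable, and that A-RepC itself cannot attain exact consensus. A second algorithm covers time-varying directed networks.

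## I. Introduction

Consensus protocols let networked agents compute a common value by repeated local averaging, and they underlie many methods for distributed estimation, control, and learning [2]. A single Byzantine agent, which may send arbitrary and mutually inconsistent messages [3], can keep such a protocol from reaching agreement. Resilient consensus asks that the honest agents agree anyway, on a value that still reflects their data.

Earlier solutions rely on filtering, detection, or reputation. The W-MSR algorithm trims extreme values and needs a fault bound and a robust graph [4]. The Middle algorithm dispenses with the fault bound as an input but retains a redundancy condition [5]. Centerpoint rules handle vectors, with a tolerance that decreases with the dimension [6]. Robust gossip is dimension-free, and its clipping rule converges when the algebraic connectivity of the honest subgraph exceeds four times a known bound on the local Byzantine weight [7]. Detection methods remove attackers by means of stochastic trust observations [8] or two-hop information [9], [10], and the latter two restore the honest average afterward. A-RepC [1] uses neither a fault bound nor side information. In distributed computing, Lamport [11] showed that approximate agreement survives any number of faults if the correct value is demanded only in fault-free runs. His protocol concerns the bounded value of one sender in a complete network.

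Three gaps remain.

1. **Residual disagreement.** The main theorem of [1] leaves an error that does not vanish and that scales with an assumed bound on Byzantine messages.
2. **Restrictions on the adversary.** The guarantees in [1] and [4]–[7] limit the number of Byzantine neighbors, while [8]–[10] need more information than the neighbors' states.
3. **Control of the outcome.** The theorem of [1] does not relate the outcome to the honest data, and the validity condition of [11] is waived as soon as a fault occurs.

We close these gaps by giving each link a budget for accumulated discrepancy. Honest agents move so that they never exceed the budget on a link between them, whatever their other neighbors do. Exceeding it therefore proves misbehavior, while respecting it forces agreement. This yields the following results.

1. **Exact consensus from connectivity alone.** Theorem 1 removes the residual of [1, Theorem 1], together with its majority, boundedness, and small-gain hypotheses. It adds a bound on the outcome, rejection without false positives, and linear recovery of the honest average.
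2. **Time-varying directed networks.** Theorem 2 gives analogous guarantees, in any norm, for a setting that [1] leaves to future work.
3. **Matching limitations.** Proposition 1 shows that the algorithm must be changed. Theorem 3 shows that no deterministic algorithm has a better worst-case order of convergence or avoids a default.

The construction borrows three ideas. Obtaining agreement by averaging over rounds is due to Lamport [11]. Our nominal iteration is a rescaling of the Friedkin–Johnsen model with diminishing competition [12]. The restriction on each move adapts the midpoint rule by which Ando et al. preserve visibility between robots [13]. The lower bounds use the covering technique of Fischer, Lynch, and Merritt [14].

Section II states the problem, and Sections III and IV give the algorithm and its analysis. Section V treats time-varying directed networks, Section VI proves the limitations, and Section VII concludes.

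## II. Preliminaries and Problem Formulation

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{dist}_\infty$ for distance in $\|\cdot\|_\infty$, $\mathbf 1$ for the all-ones vector, and $\mathbb I\{\cdot\}$ for an indicator. For a real vector $y$, let $\operatorname{osc}y=\max_i y_i-\min_i y_i$. Inequalities between vectors, and maxima and minima of two vectors, are entrywise.

### B. Consensus with Byzantine Nodes

Nodes communicate in synchronous rounds over a finite undirected graph. Node $i$ has neighbor set $\mathcal N_i$, state $x_i^{(t)}\in\mathbb R^d$, and input $a_i=x_i^{(0)}$. It receives $x_{j\to i}^{(t)}$ from neighbor $j$. The nodes are partitioned into an honest set $\mathcal H$, of size $h\ge2$, and a Byzantine set $\mathcal B$. The objective posed in [1] is

$$\Delta_{\mathcal H}^{(t)}:=\max_{i,j\in\mathcal H}\|x_i^{(t)}-x_j^{(t)}\|_\infty\longrightarrow0 .$$

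We call this *exact consensus*. A constant output would satisfy it, so we also require convergence to the honest average when the attackers are absent or have all been rejected.

### C. Attacker Model

Byzantine nodes know the whole execution, may collude, and may send different values to different neighbors. Let $m$ be the number of Byzantine-to-honest links. The following assumptions are made in [1]. Theorem 1 uses only the second.

**Assumption 1.** Every honest node has more honest than Byzantine neighbors.

**Assumption 2.** The honest nodes induce a connected subgraph. We denote its diameter by $D$.

**Assumption 3.** All Byzantine messages have norm at most $M_{\mathcal B}$.

For comparison, A-RepC has parameters $\alpha\in(0,1)$, $\eta>0$, and $\lambda\in[0,1)$. It accumulates losses

$$L_{ij}^{(t)}=\lambda L_{ij}^{(t-1)}+\|x_{j\to i}^{(t)}-\mathrm{cm}_i^{(t)}\|_\infty,\qquad L_{ij}^{(-1)}=0,$$

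where $\mathrm{cm}_i^{(t)}$ is the coordinate-wise median of the received values. The weights are the Euclidean projection of $(-\eta L_{ij}^{(t)})_{j\in\mathcal N_i}$ onto the probability simplex. Each state moves a fraction $\alpha$ of the way to the weighted mean of the received values.

Let $M=\max\{M_{\mathcal B},\max_{i\in\mathcal H}\|a_i\|\}$. Let $d^{\mathcal H}_{\min},d^{\mathcal H}_{\max}$ be the extreme degrees of the honest subgraph, and let $0=\mu_1<\mu_2\le\dots\le\mu_h$ be its normalized Laplacian eigenvalues. Put $\rho_0=\max_{\ell\ge2}|1-\alpha\mu_\ell|$. Theorem 1 of [1] requires Assumptions 1–3 and

$$\alpha\eta C_1<(1-\rho_0)(1-\lambda),\qquad C_1=2M\Big((h+m)\frac{d^{\mathcal H}_{\max}}{d^{\mathcal H}_{\min}}\sum_{i\in\mathcal H}|\mathcal N_i|\Big)^{1/2}.\tag{1}$$

It bounds a degree-weighted disagreement by a geometric transient plus

$$\frac{\alpha C_2M}{(1-\rho_0)(1-\lambda)-\alpha\eta C_1},$$

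where the graph constant $C_2$ is positive whenever $m\ge1$.

## III. Proposed Algorithm

*Budgeted Reputation-based Consensus* (B-RepC) uses a common step size $\alpha\in(0,1)$ and a common nondecreasing sequence of budgets $c_t>0$. Each node also fixes a normalizer $\nu_i\ge|\mathcal N_i|$.

Node $i$ keeps a private running sum $z_i$. For each neighbor it keeps an accumulated discrepancy $w_{ij}$ and a reputation $p_{ij}\in\{0,1\}$. A link is *retained* while $p_{ij}=1$ and *rejected* afterward. The state is the mean increment of $z_i$ since the checkpoint

$$s(1)=0,\qquad s(t)=2^{\lfloor\log_2t\rfloor-1}\quad(t\ge2).$$

Thus $t-s(t)\ge t/2$ for $t\ge1$, and $s(t)>t/4$ for $t\ge2$.

**Algorithm 1 (B-RepC at node $i$).** Set $z_i^{(0)}=0$, $w_{ij}^{(0)}=0$, and $p_{ij}^{(0)}=1$. For $t=0,1,\dots$, with $s=s(t+1)$:

1. Form the proposal
$$v_i^{(t)}=a_i+\frac{\alpha}{\nu_i}\sum_{j\in\mathcal N_i}p_{ij}^{(t)}w_{ij}^{(t)}.$$
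2. Let $u_i^{(t)}$ be the Euclidean projection of $v_i^{(t)}$ onto the box
$$U_i^{(t)}=\big\{u:\ \|2u-w_{ij}^{(t)}\|_\infty\le c_t\ \text{ whenever }p_{ij}^{(t)}=1\big\}.$$
3. Set
$$z_i^{(t+1)}=z_i^{(t)}+u_i^{(t)},\qquad x_i^{(t+1)}=\frac{z_i^{(t+1)}-z_i^{(s)}}{t+1-s}.$$
4. Exchange states and set
$$w_{ij}^{(t+1)}=w_{ij}^{(s)}+(t+1-s)\big(x_{j\to i}^{(t+1)}-x_i^{(t+1)}\big),\qquad p_{ij}^{(t+1)}=p_{ij}^{(t)}\,\mathbb I\{\|w_{ij}^{(t+1)}\|_\infty\le c_{t+1}\}.$$

Retained links satisfy $\|w_{ij}^{(t)}\|_\infty\le c_t$, so $0\in U_i^{(t)}$ and Step 2 is well defined. The projection clips each coordinate to an interval, and only the two latest checkpoints need to be stored. Memory and work per round are therefore $O(d|\mathcal N_i|)$.

The origin acts as the default point. Any other common default can be used by translating coordinates.

## IV. Analysis

We first show that honest links stay within budget. A comparison argument then bounds the effect of retained attackers. Finally, a maximum principle shows that the projection cannot trap the honest nodes after the attackers are rejected. Assumption 2 holds throughout this section.

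Define a stochastic matrix $W$ on $\mathcal H$ by $W_{ij}=\alpha/\nu_i$ for honest neighbors $j$ of $i$, with the remaining mass on the diagonal. It is irreducible, and $W_{ii}\ge1-\alpha$. Its stationary distribution and the associated honest average are

$$\pi_i=\frac{\nu_i}{\nu_{\mathcal H}},\qquad \nu_{\mathcal H}=\sum_{i\in\mathcal H}\nu_i,\qquad \bar a=\sum_{i\in\mathcal H}\pi_ia_i .$$

Equal normalizers make $\bar a$ the plain average. The purely local choice $\nu_i=|\mathcal N_i|$ gives a degree-weighted average.

Let $\tau$ be the least integer with $(W^\tau)_{ij}\ge\pi_j/2$ for all $i,j$. Then $\tau\ge D$. Since $2W^\tau-\mathbf 1\pi^\top$ is stochastic, $\operatorname{osc}(W^\tau y)\le\frac12\operatorname{osc}y$. Hence $Sy:=\sum_{k\ge0}(W^ky-\mathbf 1\pi^\top y)$ is well defined and satisfies

$$(I-W)Sy=y-\mathbf 1\pi^\top y,\qquad \operatorname{osc}(Sy)\le2\tau\operatorname{osc}y.\tag{2}$$

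Apply $S$ to each coordinate of the honest inputs to obtain $\psi=Sa$, and define

$$c^\star:=2\|\bar a\|_\infty+\max_{\text{honest edges }\{i,j\}}\|\psi_i-\psi_j\|_\infty\ \le\ 2\|\bar a\|_\infty+2\tau\Delta_{\mathcal H}^{(0)}.$$

Let $m_t\le m$ be the number of Byzantine-to-honest links retained at time $t$.

**Lemma 1.** *For adjacent honest nodes $i,j$ and all $t\ge0$,*

$$w_{ij}^{(t)}=z_j^{(t)}-z_i^{(t)},\qquad\|w_{ij}^{(t)}\|_\infty\le c_t,\qquad p_{ij}^{(t)}=1.$$

*Proof.* The claims hold at $t=0$. Suppose they hold up to time $t$ in both directions of the edge. Substituting Step 3 into Step 4 gives the first claim at $t+1$. Since $w_{ji}^{(t)}=-w_{ij}^{(t)}$,

$$w_{ij}^{(t+1)}=w_{ij}^{(t)}+u_j^{(t)}-u_i^{(t)}=\tfrac12\big(2u_j^{(t)}-w_{ji}^{(t)}\big)-\tfrac12\big(2u_i^{(t)}-w_{ij}^{(t)}\big).$$

By Step 2, its $\ell_\infty$ norm is at most $c_t\le c_{t+1}$. The link is therefore retained. ∎

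In the next two lemmas we fix one coordinate. Then $z^{(t)}$, $v^{(t)}$, $a$, and $\psi$ are vectors in $\mathbb R^{\mathcal H}$, and $\bar a$ is a scalar.

**Lemma 2.** *For $i\in\mathcal H$ and $t\ge1$,*

$$x_i^{(t)}\le\max\Big\{0,\ \bar a+\frac{\alpha c_tm_{s(t)}}{\nu_{\mathcal H}}\Big\}+\frac{\tau\big(4\Delta_{\mathcal H}^{(0)}+6c_t\big)}{t}.$$

*The same inequality holds with $-x_i^{(t)}$ and $-\bar a$ in place of $x_i^{(t)}$ and $\bar a$.*

*Proof.* Let $s=s(t)$, and let $b_i$ count the Byzantine neighbors retained by $i$ at time $s$. Put $\beta_i=\alpha c_tb_i/\nu_i\in[0,c_t]$, so that $\pi^\top\beta=\alpha c_tm_s/\nu_{\mathcal H}$.

Reputations never increase and budgets never decrease. By Lemma 1, for $s\le k<t$,

$$z^{(k)}+v^{(k)}\le Wz^{(k)}+a+\beta .$$

Step 2 projects onto an interval containing $0$, so $u_i^{(k)}$ lies between $0$ and $v_i^{(k)}$. Hence

$$z^{(k+1)}\le\max\{z^{(k)},\ Wz^{(k)}+a+\beta\}.\tag{3}$$

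Set $\phi=S(a+\beta)$, $\gamma=\max\{0,\bar a+\pi^\top\beta\}$, and $K=\max_j(z_j^{(s)}-\phi_j)$. We claim that

$$z^{(k)}\le\phi+\big(K+(k-s)\gamma\big)\mathbf 1,\qquad s\le k\le t.$$

This holds at $k=s$. In the induction step, the first term in (3) obeys the bound because $\gamma\ge0$. The second obeys it because $W$ is stochastic and, by (2), $W\phi+a+\beta\le\phi+\gamma\mathbf 1$.

Taking $k=t$ and using Lemma 1 and (2), we obtain

$$z_i^{(t)}-z_i^{(s)}\le(t-s)\gamma+\operatorname{osc}z^{(s)}+\operatorname{osc}\phi\le(t-s)\gamma+Dc_t+2\tau\big(\Delta_{\mathcal H}^{(0)}+c_t\big).$$

Divide by $t-s\ge t/2$ and use $D\le\tau$. The last assertion follows by negating all inputs and messages. ∎

**Lemma 3.** *Suppose that $m_T=0$ and $\delta:=(c_T-c^\star)/2>0$. Put $e^{(t)}=z^{(t)}-\psi-t\bar a\mathbf 1$ and $\omega_t=\operatorname{osc}e^{(t)}$. For $t\ge T$, the smallest entry of $e^{(t)}$ is nondecreasing, the largest is nonincreasing, and*

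$$\omega_{t+\tau}\le\omega_t-\tfrac12\min\{\omega_t,\delta\}.$$

*Proof.* Let $k\ge T$. Exactly the honest links are retained, so Lemma 1 and (2) give

$$v^{(k)}=a+(W-I)z^{(k)}=\bar a\mathbf 1+(W-I)e^{(k)}.$$

Also $e_i^{(k+1)}=e_i^{(k)}+u_i^{(k)}-\bar a$. Thus $e_i^{(k+1)}$ is the projection of $(We^{(k)})_i$ onto the nonempty intersection of the intervals

$$\big\{y:\ |2y-e_i^{(k)}-e_j^{(k)}+2\bar a+\psi_i-\psi_j|\le c_k\big\},\qquad j\in\mathcal N_i\cap\mathcal H.$$

Since $|2\bar a+\psi_i-\psi_j|\le c^\star$, the $j$th interval contains every point within $\delta$ of $(e_i^{(k)}+e_j^{(k)})/2$. The intersection therefore has upper endpoint at least $\min_je_j^{(k)}+\delta$ and lower endpoint at most $\max_je_j^{(k)}-\delta$. It follows that

$$\min\Big\{(We^{(k)})_i,\ \min_je_j^{(k)}+\delta\Big\}\le e_i^{(k+1)}\le\max\Big\{(We^{(k)})_i,\ \max_je_j^{(k)}-\delta\Big\}.\tag{4}$$

This proves the two monotonicity claims.

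Fix $t\ge T$, and let $\underline e$ and $\overline e$ be the extreme entries of $e^{(t)}$. For $k\ge t$ define the nonnegative numbers

$$g_i^{(k)}=\min\{e_i^{(k)}-\underline e,\ \delta\},\qquad \tilde g_i^{(k)}=\min\{\overline e-e_i^{(k)},\ \delta\}.$$

By (4),

$$g_i^{(k+1)}\ge\min\{(We^{(k)})_i-\underline e,\ \delta\}\ge(Wg^{(k)})_i .$$

Hence $g^{(t+\tau)}\ge W^\tau g^{(t)}\ge\frac12(\pi^\top g^{(t)})\mathbf 1$, and the same holds for $\tilde g$. Consequently

$$\omega_{t+\tau}\le\omega_t-\tfrac12\pi^\top\big(g^{(t)}+\tilde g^{(t)}\big).$$

Finally, $g_i^{(t)}+\tilde g_i^{(t)}\ge\min\{\omega_t,\delta\}$ for each $i$. ∎

We return to vector states. Let $Q\subset\mathbb R^d$ be the axis-parallel box with opposite corners $0$ and $\bar a$.

**Theorem 1.** *Suppose that Assumption 2 holds. For any number of Byzantine nodes and arbitrary Byzantine messages, B-RepC has the following properties at every $i\in\mathcal H$.*

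*(i) (Agreement.) No honest neighbor is rejected. For $t\ge1$, every neighbor $j$ retained at time $t$ satisfies $\|x_{j\to i}^{(t)}-x_i^{(t)}\|_\infty\le4c_t/t$. In particular,*

$$\Delta_{\mathcal H}^{(t)}\le\frac{4Dc_t}{t}.$$

*(ii) (Bounded influence.) For $t\ge1$,*

$$\operatorname{dist}_\infty\big(x_i^{(t)},Q\big)\le\frac{\alpha c_tm_{s(t)}}{\nu_{\mathcal H}}+\frac{\tau\big(4\Delta_{\mathcal H}^{(0)}+6c_t\big)}{t}.$$

*(iii) (Recovery.) If $m_T=0$ and $c_T>c^\star$, put $T_1=T+\tau\big\lceil4D\frac{c_T+c^\star}{c_T-c^\star}\big\rceil$. Then*

$$\|x_i^{(t)}-\bar a\|_\infty\le\frac{2c_T}{t}\,2^{-(t-4T_1)/(4\tau)},\qquad t\ge4T_1 .$$

*Proof.* (i) A link retained at time $t$ was also retained at $s=s(t)$. By Step 4,

$$(t-s)\|x_{j\to i}^{(t)}-x_i^{(t)}\|_\infty=\|w_{ij}^{(t)}-w_{ij}^{(s)}\|_\infty\le2c_t .$$

Use $t-s\ge t/2$. Honest links are retained by Lemma 1, so summing along a shortest honest path bounds $\Delta_{\mathcal H}^{(t)}$.

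(ii) Apply both inequalities of Lemma 2 in each coordinate.

(iii) Fix a coordinate. By Lemma 1 and the definition of $c^\star$, we have $\omega_T\le D(c_T+c^\star)$. By Lemma 3, each block of $\tau$ rounds that starts with $\omega>\delta$ lowers $\omega$ by at least $\delta/2$. Thus $\omega_{T_1}\le\delta$, and each later block at least halves $\omega$. This gives

$$\omega_s\le2\delta\,2^{-(s-T_1)/\tau}\le c_T\,2^{-(s-T_1)/\tau},\qquad s\ge T_1.$$

For $t\ge4T_1$ we have $s=s(t)>t/4\ge T_1$. By Lemma 3, $e_i^{(t)}$ lies between the extreme entries of $e^{(s)}$. Therefore

$$|x_i^{(t)}-\bar a|=\frac{|e_i^{(t)}-e_i^{(s)}|}{t-s}\le\frac{2\omega_s}{t},$$

and the bound follows. ∎

**Corollary 1.** *Suppose that Assumption 2 holds. Let either $c_t\equiv c>c^\star$, or $c_t\to\infty$ with $c_t=o(t)$. Then B-RepC reaches exact consensus under every attack. If every Byzantine-to-honest link satisfies*

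$$\limsup_{t\to\infty}\Big\|x_{j\to i}^{(t)}-\frac1h\sum_{k\in\mathcal H}x_k^{(t)}\Big\|_\infty>0,\tag{5}$$

*then all these links are rejected in finite time, and every honest state converges linearly to $\bar a$.*

*Proof.* Theorem 1(i) gives exact consensus. It also shows that, on a link retained forever, the norm in (5) is at most $4(D+1)c_t/t\to0$. Under (5) we therefore have $m_T=0$ and $c_T>c^\star$ for some $T$, and Theorem 1(iii) applies. ∎

**Remark 1.** The choice $c_t=\log(t+2)$, $\nu_i=|\mathcal N_i|$ requires no knowledge of the global topology, the input scale, or the attack. Condition (5) asks only for an arbitrarily small separation infinitely often. In [1, Corollary 1], exact consensus needs Assumptions 1–3, condition (1), and a separation of $1/(\eta d_{\min}^{\mathcal H})$ at every time.

**Remark 2.** With a constant budget, retained attackers can shrink coordinates of $\bar a$ toward zero and add an asymptotic bias of at most $\alpha cm/\nu_{\mathcal H}$. While an attacker is retained, we claim that the honest states merge, but not that their common trajectory has a limit.

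As an example, take the complete graph on $n$ nodes with $h>n/2$, $\nu_i=n$, and inputs in $[-R,R]^d$. Then $\psi_i=n(a_i-\bar a)/(\alpha h)$, so $c=6R/\alpha$ exceeds $c^\star$. The added bias is at most $6R|\mathcal B|/n$. This has the same order as the effect on plain averaging of attackers who only misreport their inputs within $[-R,R]^d$.

## V. Extension to Time-Varying Directed Networks

Lemma 1 needs both ends of a link to hear each other. On directed networks we replace it by restarts and one extra bit per message. In this section $\|\cdot\|$ is any norm, and distances and diameters refer to it. Node $i$ has in-neighbors $\mathcal N_i^{(t)}$, recognizes the sender of each message, and fixes $\nu_i\ge\max_t|\mathcal N_i^{(t)}|$.

**Assumption 4.** There is an integer $D$ with the following property. For every $t$ and all $j,i\in\mathcal H$, there are honest nodes $j=q_0,\dots,q_D=i$ such that, for each $\ell<D$, either $q_\ell=q_{\ell+1}$ or $q_\ell\in\mathcal N_{q_{\ell+1}}^{(t+\ell)}$. The nodes know a bound $\bar D\ge D$.

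**Algorithm 2.** Run consecutive epochs of $2T$ rounds, for $T=1,2,4,\dots$, with tolerance $\varepsilon=c_T/T$. Node $i$ begins each epoch with $y_i=0$, and begins it halted exactly when $\|a_i\|>c_T$. In round $k=0,\dots,2T-1$:

1. Send $y_i$ and a bit stating whether $i$ is halted. Permanently reject each current in-neighbor $j$ with $\|y_{j\to i}-y_i\|>9\bar D\varepsilon$.
2. Halt for the rest of the epoch if a retained current in-neighbor reports being halted or has $\|y_{j\to i}-y_i\|>\varepsilon$.
3. If not halted, update as follows, summing over the retained current in-neighbors:
$$y_i\leftarrow y_i+\frac{\alpha}{\nu_i}\sum_j(y_{j\to i}-y_i)+\frac{\mathbb I\{k<T\}}{T}a_i .$$

Halted nodes still perform Step 1. At the end of the epoch, node $i$ sets $x_i=y_i$. The state at time $t\ge2$ thus comes from an epoch with $t/8<T\le t$.

Define $W^{(t)}$ from the honest links at time $t$ as in Section IV. Every product of $D$ consecutive matrices has all entries at least $\min\{1-\alpha,\alpha/\max_i\nu_i\}^D$. Hence there is an integer, again written $\tau$, such that every product of $\tau$ consecutive matrices at least halves oscillation. Applying linear functionals shows that it also halves the diameter of a family of vectors. Let $\mathcal C$ be the convex hull of the honest inputs.

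**Theorem 2.** *Under Assumption 4 and any attack, the outputs of each epoch satisfy the following.*

*(i) No honest link is rejected, and the honest outputs have diameter at most $9Dc_T/T$.*

*(ii) Suppose each honest $i$ hears at most $f\nu_i$ retained Byzantine in-neighbors per round of the epoch. Then there is $\theta\in[0,1]$ such that*

$$\operatorname{dist}(x_i,\theta\,\mathcal C)\le2\theta\alpha fc_T+2Dc_T/T,\qquad i\in\mathcal H.$$

*(iii) If $f=0$ and $c_T\ge\max\{\max_{i\in\mathcal H}\|a_i\|,\ 2\tau\operatorname{diam}\mathcal C\}$, the honest outputs lie in $\mathcal C$ and have diameter at most $2^{-\lfloor T/\tau\rfloor}\operatorname{diam}\mathcal C$. If, in addition, the matrices $W^{(t)}$ share a stationary distribution $\pi$, then $\sum_i\pi_ix_i=\sum_i\pi_ia_i$.*

The number $f$ is not an input of the algorithm. A shared $\pi$ exists for fixed directed graphs and for time-varying undirected graphs. If $c_T=o(T)$, part (i) gives exact consensus, and Step 1 rejects every link whose discrepancy does not tend to zero.

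*Proof.* (i) Consider an auxiliary execution with the same Byzantine messages in which honest links are never rejected. We show that its honest values always have diameter at most $9D\varepsilon$. The test in Step 1 then never fires on an honest link, so the auxiliary and actual executions coincide.

Let $y_i^k$ be the value before round $k$ of the epoch. Every update has length at most $2\varepsilon$. Let $k_*$ be the first round in which some honest node makes no update, with $k_*=2T$ if there is none.

Take $k\le k_*$. If $k<D$, all honest values have norm at most $2D\varepsilon$. Otherwise, follow a path from $j$ to $i$ given by Assumption 4 over rounds $k-D,\dots,k-1$. Every receiver on the path updates, so

$$\big\|y_{q_{\ell+1}}^{k-D+\ell+1}-y_{q_\ell}^{k-D+\ell}\big\|\le3\varepsilon .$$

Together with $\|y_j^k-y_j^{k-D}\|\le2D\varepsilon$, this gives $\|y_i^k-y_j^k\|\le5D\varepsilon$. So the diameter is at most $5D\varepsilon$ for all $k\le k_*$.

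If $k_*<2T$, some honest node reports being halted from round $k_*+1$ on. By Assumption 4, every honest node has halted by round $k_*+D$, unless the epoch ends first. Each honest node therefore makes at most $D$ updates from round $k_*$ on, and

$$\|y_i^k-y_i^{k_*}\|\le2D\varepsilon,\qquad k_*\le k\le2T.\tag{6}$$

The diameter thus never exceeds $9D\varepsilon$.

(ii) Each round before $k_*$ multiplies the honest values by a stochastic matrix and adds the input term. It also adds a Byzantine term of norm at most $\alpha f\varepsilon$ at each node. By convexity and induction,

$$\operatorname{dist}\Big(y_i^k,\ \frac{\min\{k,T\}}{T}\,\mathcal C\Big)\le k\alpha f\varepsilon,\qquad k\le k_* .$$

Put $\theta=\min\{k_*,T\}/T$. Then $k_*\varepsilon\le2\theta c_T$, and (6) completes the bound.

(iii) No honest node starts halted. Until one halts,

$$y^k=\frac1T\sum_{0\le\ell<\min\{k,T\}}\Phi_{k,\ell}\,a,$$

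where $\Phi_{k,\ell}$ is a product of $k-\ell-1$ consecutive matrices $W^{(t)}$. The diameter of $y^k$ is then at most $2\tau\operatorname{diam}\mathcal C/T\le\varepsilon$, so no honest node halts. At $k=2T$ the formula is an average of $T$ stochastic products applied to $a$, each with at least $T$ factors. All the claims follow. ∎

## VI. Performance Evaluation

We evaluate the guarantees analytically, first against A-RepC and then against all deterministic algorithms.

### A. Comparison with A-RepC

**Proposition 1.**

*(i) For every $M>0$ there is an instance satisfying Assumptions 1–3 on which A-RepC has $\Delta_{\mathcal H}^{(t)}=2M/3$ for all $t$ and all $\alpha,\eta,\lambda$.*

*(ii) Under Assumptions 1–3 and condition (1), A-RepC never assigns a zero weight. If $m\ge1$ and all Byzantine messages equal a constant $y$, every honest state converges to $y$.*

*Proof.* (i) Let $d=1$. Take two honest triangles with inputs $-M/3$ and $M/3$, and join a node $i$ of the first to a node $j$ of the second. One Byzantine node, adjacent to $i$ and $j$, sends $-M$ to $i$ and $M$ to $j$.

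Node $i$ receives $-M,-M/3,-M/3,M/3$. The median is its own state, and the two outer values have equal losses and hence equal weights. So $i$ does not move. The same holds for $j$, and every other honest node receives only its own value.

(ii) Fix $i\in\mathcal H$ and let $N=|\mathcal N_i|$. All states stay in the ball of radius $M$, so $0\le L_{ij}^{(t)}\le2M/(1-\lambda)$. Both $h+m$ and $\sum_{k\in\mathcal H}|\mathcal N_k|$ are at least $N+1$, so $C_1\ge2M(N+1)$.

The normalized Laplacian has trace $h$, and Assumption 1 gives $h-1>N/2$. Hence $\mu_2\le h/(h-1)<1+2/N$. Since $1-\rho_0\le\alpha\mu_2$, condition (1) yields

$$\eta L_{ij}^{(t)}<\frac{N+2}{N(N+1)}.$$

Let $\bar L$ be the mean loss at node $i$. The projection of the scores onto the hyperplane of vectors with sum one has entries

$$\frac1N-\eta\big(L_{ij}^{(t)}-\bar L\big)\ge\frac1N-\frac{N-1}{N}\cdot\frac{N+2}{N(N+1)}=\frac{2}{N^2(N+1)}.$$

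These entries are positive, so they are the weights of A-RepC.

Under the constant attack, each honest state after $D+1$ further rounds is therefore a convex combination of the current honest states and $y$, with a weight on $y$ bounded away from zero. Thus $\max_{i\in\mathcal H}\|x_i^{(t)}-y\|$ decays geometrically. ∎

By contrast, Theorem 1(i) and (ii) show that B-RepC with constant budget $c$ rejects a constant message $y$ whenever $\operatorname{dist}_\infty(y,Q)>\alpha cm/\nu_{\mathcal H}$.

### B. Comparison with Arbitrary Algorithms

For $r\ge1$, let $\mathcal G_r$ be a ring of $2r+2$ layers in which consecutive layers are completely joined. Layers $0$ and $r+1$ are single nodes, and every other layer is a pair of adjacent nodes. Call an execution *admissible* if $\mathcal B$ consists of one of the two single nodes. Then Assumptions 1 and 2 hold, with $D=2r$.

**Theorem 3.** *Consider any deterministic algorithm on $\mathcal G_r$. It may use identifiers, knowledge of the graph, and messages of any size.*

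*(i) Suppose the states converge to the common input in the two fault-free executions with all inputs $R\mathbf 1$ and all inputs $-R\mathbf 1$, where $R>0$. Then*

$$\liminf_{t\to\infty}\ t\cdot\sup\Delta_{\mathcal H}^{(t)}\ge(r+1)R>DR/2,$$

*where the supremum is over admissible executions with inputs in $\{\pm R\mathbf 1\}$.*

*(ii) Suppose exact consensus holds in every admissible execution. Then there is one sequence $\xi^{(t)}$ with the following property. For every $y\in\mathbb Q^d$, some admissible execution has all honest inputs equal to $y$ and $x_i^{(t)}-\xi^{(t)}\to0$ for all $i\in\mathcal H$.*

*Proof.* Following [14], unroll the ring into an infinite chain of layers indexed by $\mathbb Z$. Each node runs the program of its image in $\mathcal G_r$. Let $V_k$ consist of the layers strictly between $(k-1)(r+1)$ and $(k+1)(r+1)$.

The set $V_k$ is a copy of $\mathcal G_r$ with one of the single nodes removed, and both of its outside neighbors are copies of that node. A Byzantine node can reproduce the messages of both copies. So every run on the chain, restricted to $V_k$, is an admissible execution. Choose a node $o_k$ in layer $k(r+1)+1$. Then $o_{k-1},o_k\in V_k$.

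(i) Give input $R\mathbf 1$ to the positive layers and $-R\mathbf 1$ to the others. Let $K=\lceil(t+1)/(r+1)\rceil$. For $t$ rounds, $o_K$ and $o_{-K}$ have the same views as their images in the two fault-free executions. Their states at time $t$ therefore differ by $2R-o(1)$ in $\|\cdot\|_\infty$. One of the $2K$ sets $V_{-K+1},\dots,V_K$ must then have disagreement at least $(R-o(1))/K$.

(ii) The sets $V_{2k}$ are disjoint. Enumerate $\mathbb Q^d$ as $(y_k)_{k\in\mathbb Z}$, give input $y_k$ to all of $V_{2k}$, and give input $0$ to the remaining nodes. Let $\xi^{(t)}$ be the state of $o_0$. Exact consensus holds on each $V_k$, and consecutive sets intersect. Hence every fixed node $i$ of the chain satisfies $x_i^{(t)}-\xi^{(t)}\to0$. The restriction to $V_{2k}$ is the required execution for $y_k$. ∎

**Remark 3.** B-RepC meets the hypothesis of part (i) with any constant $c>2R$, since $c^\star=2R$ in those two executions. For this requirement, the bound $4Dc/t$ is optimal in $D$, $R$, and $t$ up to an absolute constant. If unanimous inputs of every size must be preserved, part (i) shows that any input-independent disagreement bound $\epsilon_t$ has $t\epsilon_t\to\infty$. Corollary 1 permits arbitrarily slow divergence.

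**Remark 4.** For a constant budget, Theorem 1(ii) bounds the asymptotic error by $\|\bar a\|_\infty+\alpha cm/\nu_{\mathcal H}$. Theorem 3(ii) shows that the first term is unavoidable, up to the choice of origin. If $\xi^{(t)}$ has a cluster point $\xi^\star$, one attacker can force an asymptotic error of at least $\|y-\xi^\star\|_\infty$ for every unanimous rational input $y$. If it has none, the error is unbounded. Trimming and robust gossip [4], [7] preserve unanimous inputs under attack, but that property cannot be combined with exact consensus on all instances satisfying Assumptions 1 and 2.

## VII. Conclusion

Connectivity of the honest subgraph suffices for exact vector consensus against any number of Byzantine nodes sending unbounded messages. B-RepC attains the optimal worst-case order $1/t$ by exchanging states alone, never rejects an honest neighbor, and recovers the honest average at a linear rate once the attackers are rejected. A restarted variant gives analogous guarantees on time-varying directed networks. In both algorithms an undetected attacker can pull the outcome toward a default, and every deterministic algorithm with the same agreement guarantee has such a default. Asynchronous rounds and noisy links remain open.

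## References

[1] R. Huang, C. Liu, and Y. Shi, "Reputation-based Byzantine-resilient vector consensus without prespecified fault bounds," arXiv:2605.11357, 2026.

[2] R. Olfati-Saber, J. A. Fax, and R. M. Murray, "Consensus and cooperation in networked multi-agent systems," *Proc. IEEE*, vol. 95, no. 1, 2007.

[3] L. Lamport, R. Shostak, and M. Pease, "The Byzantine generals problem," *ACM Trans. Program. Lang. Syst.*, vol. 4, no. 3, 1982.

[4] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 4, 2013.

[5] L. Tseng and N. Vaidya, "Parameter-independent iterative approximate Byzantine consensus," arXiv:1208.4867, 2012.

[6] W. Abbas, M. Shabbir, J. Li, and X. Koutsoukos, "Resilient distributed vector consensus using centerpoint," *Automatica*, vol. 136, 2022.

[7] R. Gaucher, A. Dieuleveut, and H. Hendrikx, "Unified breakdown analysis for Byzantine robust gossip," in *Proc. ICML*, 2025.

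[8] M. Yemini, A. Nedić, A. J. Goldsmith, and S. Gil, "Characterizing trust and resilience in distributed consensus for cyberphysical systems," *IEEE Trans. Robot.*, vol. 38, no. 1, 2022.

[9] C. N. Hadjicostis and A. D. Domínguez-García, "Trustworthy distributed average consensus based on locally assessed trust evaluations," arXiv:2309.00920, 2023.

[10] L. Yuan and H. Ishii, "Resilient average consensus with adversaries via distributed detection and recovery," arXiv:2405.18752, 2024.

[11] L. Lamport, "The weak Byzantine generals problem," *J. ACM*, vol. 30, no. 3, 1983.

[12] L. Ballotta, Á. Vékássy, S. Gil, and M. Yemini, "Friedkin-Johnsen model with diminishing competition," arXiv:2409.12601, 2024.

[13] H. Ando, Y. Oasa, I. Suzuki, and M. Yamashita, "Distributed memoryless point convergence algorithm for mobile robots with limited visibility," *IEEE Trans. Robot. Autom.*, vol. 15, no. 5, 1999.

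[14] M. J. Fischer, N. A. Lynch, and M. Merritt, "Easy impossibility proofs for distributed consensus problems," *Distrib. Comput.*, vol. 1, no. 1, 1986.
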